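# Exact Extraction of Multi-Head Attention Blocks and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. recently extracted $H$-head softmax attention with a linear readout from duplicate-token queries of length at most $2H+1$. They asked what happens when a ReLU feed-forward network (FFN) follows the heads. We study this question in the worst case, for one attention layer on unrestricted real tokens followed by an FFN of any depth. The weights are rational, and there is no residual connection, normalization or positional encoding.

The answer depends on whether the query projections have biases. With query biases, an always-halting exact attack that is given the description size exists if and only if the theory of the reals with exponentiation is decidable. This is Tarski's exponential function problem. The existence of any computable bound on the required sequence length is equivalent to the same problem. Unconditionally, blocks with $O(k)$ heads, dimensions and neurons can require sequences whose length is a tower of height $k$. Without query biases, an exact attack exists, functional equivalence is $\forall\mathbb R$-complete, and the required length for $n$-bit blocks is $2^{2^{2^{n^{\Theta(1)}}}}$. These lower bounds use two hidden layers and integer weights in $[-3,3]$. For one hidden layer, we show that three neurons already force exponentially many queries.

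**Keywords:** Cryptanalysis · Multi-head attention · Model extraction · Lower bounds · Real exponential field.

## 1 Introduction

A model-extraction attack reconstructs a neural network from its answers to chosen inputs. Carlini, Jagielski and Mironov [6] treated this task as key recovery, with a functionally equivalent network as the goal. Canales-Martínez et al. [4] later obtained a polynomial-time attack on non-degenerate ReLU networks. In the worst case, exponentially many queries can be necessary [11]. Exact extraction of a ReLU network of known description size is nevertheless a finite task: one can list the candidates, decide which are equivalent, and query inputs that separate the others.

Attention gives the adversary a second resource, the length of the input sequence. Bhattamishra et al. [2] recover one head from sequences of length two. Wang et al. [18] and, independently, Kim and Kim [13] recover $H$ heads with a linear readout. They repeat one token up to $2H$ times and interpolate a rational function of the number of copies. Kim and Kim also prove that length three determines such a model.

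Several attacks allow an FFN after the attention layer. Wang et al. treat one head followed by a biased FFN with one hidden layer, and leave several heads as future work. Kim and Kim treat several heads and a bias-free FFN with one hidden layer, under additional conditions and again at length $2H+1$. Zheng, Chen and Dong [20] attack a complete Transformer block. These results suggest that a few duplicates per head might always be enough.

The closest negative results concern other settings. Yang et al. [19] show that Transformers with two or more layers over a finite alphabet have no computable length-generalization bound. This does not constrain our adversary, who can query tokens outside any alphabet. Isac et al. [10] and Hankala et al. [9] relate the verification and training of sigmoid networks to Tarski's problem. Their networks have inputs of fixed size, and a specification or a data set imposes equations. In extraction, the inputs on which two models differ form an open set, and a construction must withstand sequences of every length. Indeed, we show that softmax alone does not lead to Tarski's problem.

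In this work, we ask how many duplicates an exact attack needs once an FFN can compare the heads with one another.

### 1.1 Our contributions

A *block* is one multi-head softmax layer followed by a ReLU FFN, as in Def. 2. All results concern worst-case rational weights and unrestricted real tokens.

**Encoding real inequalities in one block.** We convert any system of strict inequalities built from $+,-,\times,\exp$ into a block with two hidden layers. The block is nonzero exactly when the system is solvable. Moreover, an input of length $N$ with nonzero output yields a solution of magnitude less than $\log_2N$. The block has at most one nonzero query-bias entry, and none if the system is polynomial (Theorem 1).

**Equivalence with Tarski's problem.** For blocks with query biases, four statements are equivalent: an exact attack exists, the required length has a computable bound, functional equivalence is decidable, and the real exponential field is decidable (Theorem 2). Thus replacing $2H+1$ by any computable function of the description size would solve Tarski's problem, which to our knowledge is open. Unconditionally, no tower of exponentials of fixed height is such a bound (Corollary 1).

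**A triply exponential bound without query biases.** The attention layer of [18] has no query bias. For this layer, we use duplicate tokens to eliminate the exponential function from the equivalence problem. Equivalence becomes $\forall\mathbb R$-complete, and triply exponential length is necessary and sufficient (Theorem 3). The upper bounds hold at every FFN depth, and the lower bounds use two hidden layers. For one hidden layer, we prove that $\Omega(2^d)$ queries are needed in token dimension $d$, whatever their length (Theorem 4).

**Table 1.** Sequence length for exact extraction. Here $n$ is the description size, and $\operatorname{tow}(k)$ is a tower of $k$ twos.

| Heads | Readout | Query bias | Sequence length | Reference |
|---|---|---|---|---|
| $H$ | linear | no | $2H+1$ suffices | [13,18] |
| $1$ | one hidden layer† | no | $2$ suffices | [18] |
| $H$ | one bias-free hidden layer† | no | $2H+1$ suffices | [13] |
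| $H$ | two or more hidden layers | no | $2^{2^{2^{n^{\Theta(1)}}}}$, necessary and sufficient | This work |
| $H$ | two or more hidden layers | yes | at least $\operatorname{tow}(n^{\Omega(1)})$; computably bounded iff $\mathbb R_{\exp}$ is decidable | This work |

† Under additional conditions on the target.

## 2 Preliminaries

### 2.1 Basic Definitions and Notions

Unless marked otherwise, vector norms are Euclidean and matrix norms are Frobenius. A *measure* is always a finitely supported probability measure. For a measure $\mu$ on $\mathbb R^d$, put

$$\Lambda_\mu(k)=\ln\int e^{\langle k,x\rangle}\,d\mu,\qquad m_\mu(k)=\nabla\Lambda_\mu(k)=\frac{\int x\,e^{\langle k,x\rangle}\,d\mu}{\int e^{\langle k,x\rangle}\,d\mu}.$$

**Definition 1 (Inputs)** *An input of length $N$ is a sequence $X=(x_1,\dots,x_N)$ of tokens in $\mathbb R^d$. A weighted input is a pair $(\mu,z)$ of a measure on $\mathbb R^d$ and an arbitrary query token $z\in\mathbb R^d$. The sequence $X$ corresponds to $\mu=\frac1N\sum_i\delta_{x_i}$ and $z=x_N$.*

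**Definition 2 (Block)** *A block consists of matrices $W_h\in\mathbb Q^{d\times d}$ and query biases $b_h\in\mathbb Q^d$ for $h=1,\dots,H$, and a ReLU network $g:\mathbb R^{Hd}\to\mathbb R$ with rational weights and biases. It computes*

$$F(\mu,z)=g(y_1,\dots,y_H),\qquad y_h=m_\mu(W_hz+b_h).$$

*We call $W_hz+b_h$ the score vector of head $h$. The size of the block is the bit length of its description. The block is homogeneous if every $b_h$ is zero.*

On a sequence, $y_h=X^\top\operatorname{softmax}(X(W_hx_N+b_h))$. The vector $b_h$ is the bias of the query projection, multiplied by the transposed key projection. Value and output projections are absorbed into $g$. Homogeneous blocks with linear $g$ are the multi-head models of [18].

We write $F\equiv F'$ if two blocks of the same token dimension agree on all sequences. The difference of two blocks is a block of polynomially larger size. We call a block *restricted* if $g$ has two hidden layers, all parameters are integers in $[-3,3]$, and at most one entry among all the $b_h$ is nonzero.

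**Definition 3 (Distinguishing Length)** *For a class $\mathcal B$ of blocks, $L_{\mathcal B}(n)$ is the least $N$ such that any two inequivalent blocks in $\mathcal B$, of size at most $n$ and equal token dimension, differ on an input of length at most $N$.*

This number is finite, because there are finitely many such pairs.

**Definition 4 (Strict System)** *A strict system $S$ is a circuit with real variables $\xi$, the constant $1$, gates $+,-,\times,\exp$, and a set of output gates. A solution makes every output positive. We write $|S|$ for the number of gates, inputs included. The system is polynomial if it has no $\exp$ gate.*

### 2.2 Adversarial Goals and Assumptions

The adversary must output a block equivalent to an unknown target $F\in\mathcal B$.

- **Known size.** The adversary knows $d$ and a bound $n$ on the size of $F$.
- **Full-domain inputs.** Tokens may have any magnitude, and sequences may have any length.
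- **Raw outputs.** The oracle reveals $F(X)$ to any requested accuracy.

**Definition 5 (Exact Attack)** *An exact attack on $\mathcal B$ is a deterministic oracle Turing machine with input $(d,n)$. A query consists of a rational sequence $X$ and a rational $\varepsilon>0$. It is answered by a rational number within $\varepsilon$ of $F(X)$. For every target in $\mathcal B$ of size at most $n$ and all valid answers, the machine halts and outputs a block equivalent to $F$.*

Our lower bounds on length and on the number of queries also hold against adversaries with real inputs, exact outputs and unlimited computation.

### 2.3 Results from Real Geometry

Tarski's exponential function problem asks whether the first-order theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is decidable. Let $E_r=\mathbb Z[x_1,\dots,x_r,e^{x_1},\dots,e^{x_r}]$. A real zero of $f\in E_r^{\,r}$ is *nonsingular* if the Jacobian of $f$ is invertible there.

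**Fact 1 (Khovanskii [12]).** *The number of nonsingular real zeros of $f\in E_r^{\,r}$ is bounded by a computable function of $r$ and the degrees.*

**Fact 2 (Macintyre and Wilkie [14]).** *The theory of $\mathbb R_{\exp}$ is decidable if there is an algorithm for the following task. Given $r$, $f\in E_r^{\,r}$ and $f_0\in E_r$, output an integer $B\ge1$ such that every nonsingular real zero $\alpha$ of $f$ satisfies $f_0(\alpha)=0$ or $|f_0(\alpha)|>1/B$. The theory is also decidable if Schanuel's conjecture holds.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the real field. Their complements form $\forall\mathbb R$. Both classes lie in PSPACE [5].

**Fact 3 ([15,17]).** *Deciding whether a conjunction of strict polynomial inequalities with integer coefficients has a real solution is $\exists\mathbb R$-complete.*

**Fact 4 (Basu and Roy [1, Theorem 4]).** *Consider at most $t$ weak polynomial inequalities in at most $t$ variables, of degree at most four and with $t$-bit integer coefficients. If they have a common real solution, they have one of norm at most $2^{2^{t^{O(1)}}}$.*

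## 3 From Duplicate-Token Probes to Extraction Barriers

We first recall what duplicate tokens allow the adversary to do. We then prove three inequalities that no choice of tokens can violate. For a measure $\nu$ and a *scale* $\tau>0$, write

$$M(\beta)=m_\nu(\tau\beta).$$

If $\nu$ is a measure on $\mathbb R$, also write $p(\beta)=M(\beta+1)-M(\beta)$.

### 3.1 Prior Duplicate-Token Probes

Fix $t>0$, and let $\nu$ be the empirical measure of one copy of $t/\tau$ and $s$ copies of $0$. Then

$$M(\beta)=\frac t\tau\cdot\frac{e^{t\beta}}{s+e^{t\beta}}.$$

This is the rational atom of [18, Lemma 3]. That attack samples it at $s=1,\dots,2H$. We use the opposite regime. For fixed $\beta,\beta'$ and $s\to\infty$,

$$M(\beta)\to0,\qquad p(\beta')/p(\beta)\to e^{t(\beta'-\beta)}. \tag{1}$$

Duplicates also let us replace sequences by weighted inputs.

**Lemma 1 (Duplicates simulate weights).** *For every block $F$ and weighted input $(\mu,z)$, there are sequences $X_s$ with $F(X_s)\to F(\mu,z)$.*

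*Proof.* Take $\lceil s\mu(\{x\})\rceil$ copies of each $x$ in the support of $\mu$, and append $z$. As $s\to\infty$, the empirical weights converge to those of $\mu$. The output is continuous in these weights. □

### 3.2 Barrier I: Heads Cannot Be Steered Independently

**Lemma 2 (Monotonicity).** *For every measure $\nu$, we have $\langle m_\nu(k)-m_\nu(k'),k-k'\rangle\ge0$. Conversely, if $\langle k,\Delta\rangle>0$, then $m_\nu(k)-m_\nu(0)=\Delta$ for some measure $\nu$.*

*Proof.* The first claim is standard: the Hessian of $\Lambda_\nu$ is a covariance matrix, so $\Lambda_\nu$ is convex. For the second, let $\nu$ be uniform on $\{t\Delta,-t\Delta\}$. Then

$$m_\nu(k)-m_\nu(0)=t\tanh(t\langle k,\Delta\rangle)\,\Delta.$$

The scalar factor increases continuously from $0$ to $\infty$ for $t\ge0$, so it takes the value $1$. □

### 3.3 Barrier II: Fast Growth Requires Many Tokens

**Lemma 3 (Length inequality).** *If $\nu$ is the empirical measure of $N$ real numbers and $\zeta>0$, then $p(\zeta+1)\le N^{1/\zeta}p(\zeta)$.*

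*Proof.* Let $\beta>0$. Let $\alpha_i\propto e^{\tau\beta x_i}$ be the softmax weights, and let $x_1$ be the largest of the numbers. Differentiation gives

$$M'=\tau\sum_i\alpha_i(x_i-M)^2\ge0,\qquad M''=\tau^2\sum_i\alpha_i(x_i-M)^3\le\tau(x_1-M)M'.$$

The entropy of $\alpha$ is at most $\ln N$, so

$$\tau\beta(x_1-M)=\sum_i\alpha_i\ln\frac{\alpha_1}{\alpha_i}\le\ln N.$$

Hence $M''\le(\ln N/\zeta)M'$ on $[\zeta,\infty)$. It follows that $M'(\beta+1)\le N^{1/\zeta}M'(\beta)$ for $\beta\ge\zeta$. Integrate over $[\zeta,\zeta+1]$. □

### 3.4 Barrier III: Small Increments Are Almost Log-Convex

**Lemma 4 (Growth inequality).** *Let $\nu$ be a measure on $\mathbb R$ that is not a point mass, and let $\zeta_1,\zeta_2>0$. Put*

$$p_1=p(-\zeta_1),\quad p_2=p(0),\quad p_3=p(\zeta_2),\quad R=M(\zeta_2+1)-M(-\zeta_1).$$

*These four numbers are positive, and*

$$\frac{\ln(p_2/p_1)}{\zeta_1}\le\frac{\ln(p_3/p_2)}{\zeta_2}+2\tau R.$$

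*Proof.* Let $\nu$ have masses $\nu_i$ at points $x_i$, and put $Z(\beta)=\sum_i\nu_ie^{\tau\beta x_i}$. Expanding the product and pairing the terms $(i,j)$ and $(j,i)$ gives

$$Z(\beta)Z(\beta+1)p(\beta)=\sum_{i<j}\nu_i\nu_j(x_i-x_j)(e^{\tau x_i}-e^{\tau x_j})\,e^{\tau\beta(x_i+x_j)}.$$

The right side is a positive combination of exponentials, so it is positive and log-convex. In particular $p>0$, and $R\ge p_2>0$ because $M$ is nondecreasing.

Put $\psi(\beta)=\ln Z(\beta)+\ln Z(\beta+1)$. Since $\ln p+\psi$ is convex, its average slope on $[-\zeta_1,0]$ is at most its average slope on $[0,\zeta_2]$. On both intervals, $\psi'(\beta)=\tau(M(\beta)+M(\beta+1))$ lies between $2\tau M(-\zeta_1)$ and $2\tau M(\zeta_2+1)$. The two average slopes of $\psi$ therefore differ by at most $2\tau R$. □

Lemma 4 compares logarithms, but only up to an error proportional to $\tau$. The sole purpose of the query bias in our construction is to bound $\tau$.

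## 4 Encoding Strict Systems in One Block

### 4.1 Encoding Target and Overview

**Theorem 1 (Encoding).** *From a strict system $S$ one can compute in polynomial time a restricted block $F_S$, with $O(|S|)$ token dimensions, heads and neurons, that has the following properties.*

*(a) If $S$ has a solution, then $F_S(X)>1$ for some sequence $X$.*

*(b) If $F_S(X)\ne0$ for some $X$ of length $N$, then $S$ has a solution with $\|\xi\|_\infty<\log_2N$.*

*(c) If $S$ is polynomial, then $F_S$ is homogeneous.*

The FFN will only check strict linear inequalities between head outputs. Nonlinear relations come from the three barriers. Lemma 2 enforces products, Lemma 4 enforces exponentials, and Lemma 3 ties the magnitude of a solution to the sequence length. We organize the construction through an intermediate language.

**Definition 6 (Program)** *A program has real visible variables $\eta$, real hidden variables $\zeta$, and registers, each of which holds a measure on $\mathbb R$ or $\mathbb R^2$. At scale $\tau$, a reading is a coordinate of $m_\nu(\tau\kappa(\zeta))$, where $\nu$ is a register and $\kappa$ is an integer affine map. A form is an integer affine combination of visible variables and readings. The program is a finite list of forms, and a solution at scale $\tau$ makes all of them positive.*

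We write the constraint $u-v>0$ as $u>v$.

### 4.2 Gadgets

A *gadget* for a relation between forms and hidden variables is a list of constraints that may use fresh variables and registers. It is *sound at scale $\tau$* if the constraints imply the relation at that scale. It is *complete* if, at every scale, each assignment satisfying the relation extends to one satisfying the constraints.

**Proposition 1 (Arithmetic gadgets).** *Let $u,v,u',v',a,b,w$ be forms, and let $\zeta$ be a hidden variable. Each relation below includes the requirement that its forms are positive. Each has a complete gadget of constant size.*

1. *The relation $\zeta<v/u$, and the relation $\zeta>v/u$.*
2. *The relation $v/u<v'/u'$.*
3. *The relation given by $a,b>1$ and $(\ln a)/u<(\ln b)/v$.*
4. *The relation $1<w<e^u$, and the relation $w>e^u$.*

*Gadgets 1 and 2 are sound at every scale. Gadgets 3 and 4 are sound at every scale $\tau\le1$.*

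*Proof.* (1) For $\zeta<v/u$, take a fresh register on $\mathbb R^2$ and put $\Delta=M((-\zeta,1))-M(0)$. Require

$$\Delta_1>u>0,\qquad 0<\Delta_2<v.$$

Lemma 2 gives $\zeta\Delta_1\le\Delta_2$, so $\zeta\le\Delta_2/\Delta_1<v/u$. Conversely, suppose $\zeta u<v$. Choose $\Delta$ near $(u,v)$ so that the constraints hold and $\zeta\Delta_1<\Delta_2$. Lemma 2 provides the register.

For $\zeta>v/u$, put $\Delta=M((\zeta,-1))-M(0)$ and require $0<\Delta_1<u$ and $\Delta_2>v>0$. The same argument applies.

(2) Take a fresh hidden variable $\zeta$, and impose $v/u<\zeta<v'/u'$ by (1).

(3) Take a fresh register on $\mathbb R$, hidden variables $\zeta_1,\zeta_2$, and visible variables $c_0,c,b'$. The quantities $p_1,p_2,p_3,R$ of Lemma 4 are forms. Require $a,b>1$, and use (1) and (2) to impose

$$c_0<\zeta_1<u,\qquad v<\zeta_2<\frac{c}{2R},\qquad a<\frac{p_2}{p_1},\qquad \frac{p_3}{p_2}<b',\qquad \frac{b'}{b}<1-c.$$

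Missing denominators are $1$. These relations make all the forms in them positive. In particular, $\zeta_1,\zeta_2>0$, $0<c<1$, and the register is not a point mass. For $\tau\le1$, Lemma 4 gives

$$\frac{\ln a}{u}<\frac{\ln(p_2/p_1)}{\zeta_1}\le\frac{\ln(p_3/p_2)+2R\zeta_2}{\zeta_2}<\frac{\ln b+\ln(1-c)+c}{\zeta_2}<\frac{\ln b}{v}.$$

For completeness, choose $t$ strictly between $(\ln a)/u$ and $(\ln b)/v$. Choose $\zeta_1$ slightly below $u$ and $\zeta_2$ slightly above $v$. Then choose $c_0\in(0,\zeta_1)$, $b'$ and $c\in(0,1)$ such that

$$a<e^{t\zeta_1},\qquad e^{t\zeta_2}<b'<b(1-c).$$

Fill the register with the probe of Section 3.1. By (1) of that section, $p_2/p_1\to e^{t\zeta_1}$, $p_3/p_2\to e^{t\zeta_2}$ and $R\to0$ as $s\to\infty$. All the relations therefore hold for large $s$.

(4) For $c>0$ we have $c/(1+c)<\ln(1+c)<c$, and the ratio of the two bounds tends to $1$ as $c\to0$. Let $u>0$ and $w>1$. Then $w<e^u$ holds exactly when some $c>0$ satisfies

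$$\frac{\ln w}{u}<\frac{\ln(1+c)}{c}.$$

Likewise, $w>e^u$ holds exactly when some $c,c'>0$ satisfy

$$c'<\frac{c}{1+c},\qquad \frac{\ln(1+c)}{c'}<\frac{\ln w}{u}.$$

Impose these conditions with gadgets 2 and 3 and fresh visible variables $c,c'$. □

**Proposition 2 (Length gadget).** *The relation $u>0$ has a complete gadget of constant size with the following property at every scale. If its constraints hold and its registers are empirical measures of $N$ points, then $0<u<\log_2N$.*

*Proof.* Take a fresh hidden variable $\zeta$ and a fresh register on $\mathbb R$. Impose $\zeta>u$ by Proposition 1, and require $p(\zeta+1)>2p(\zeta)$. Lemma 3 then gives $N^{1/\zeta}>2$. For completeness, take $\zeta=u+1$ and the probe of Section 3.1 with $t=\ln3$. By Eq. (1), the ratio $p(\zeta+1)/p(\zeta)$ tends to $3$. □

### 4.3 From Systems to Programs

**Proposition 3 (Programs for strict systems).** *A strict system $S$ can be converted in polynomial time into a program with $O(|S|)$ variables, registers, readings and constraints, and with coefficients in $[-3,3]$, such that:*

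*(a) if $S$ is solvable, then the program is solvable at every scale;*

*(b) a solution at a scale $\tau\le1$ whose registers are empirical measures of $N$ points yields a solution of $S$ with $\|\xi\|_\infty<\log_2N$.*

*If $S$ is polynomial, then (b) holds at every scale.*

*Proof.* We first make all values positive. Represent each gate $A$ by a pair $(A',A'')$ of positive quantities with $A=A'-A''$. A variable $\xi_i$ becomes a pair of positive variables, and $1$ becomes $(1+1,1)$. The other gates become

$$A+B:\ (A'+B',\,A''+B''),\qquad A-B:\ (A'+B'',\,A''+B'),$$
$$AB:\ (A'B'+A''B'',\,A'B''+A''B'),\qquad e^A:\ (e^{A'}/e^{A''}+1,\,1).$$

The new circuit has size $O(|S|)$, uses $+,\times,/,\exp$, and takes only positive values. Each output condition reads $A'>A''$.

Make the variables $\xi_i',\xi_i''$ visible. For each gate $G$ of the new circuit, introduce positive visible variables $G^-,G^+$ and impose the following relations by Proposition 1.

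| Gate $G$ | Lower relation | Upper relation |
|---|---|---|
| variable or constant $u$ | $G^-<u$ | $G^+>u$ |
| $A+B$ | $G^-<A^-+B^-$ | $G^+>A^++B^+$ |
| $AB$ | $G^-/A^-<B^-$ | $G^+/A^+>B^+$ |
| $A/B$ | $G^-<A^-/B^+$ | $G^+>A^+/B^-$ |
| $e^A$ | $1<G^-<e^{A^-}$ | $G^+>e^{A^+}$ |

For each output, require $(A')^->(A'')^+$. Finally, require a visible variable $U$ to exceed every $\xi_i'$ and $\xi_i''$, and apply Proposition 2 to $U$. The largest coefficient is $3$. It occurs in the form $p(\zeta+1)-2p(\zeta)$.

For (b), all gadgets are sound, so induction over the gates gives $G^-<G<G^+$. Hence $\xi=\xi'-\xi''$ solves $S$, and $|\xi_i|<U<\log_2N$. A polynomial system does not use gadgets 3 and 4, so it needs no restriction on the scale.

For (a), write a solution as $\xi'-\xi''$ with positive entries. In topological order, set $G^-$ to $1-\theta$ times its upper bound from the table, and set $G^+$ to $1+\theta$ times its lower bound. As $\theta\to0^+$, both converge to the value of $G$. For small $\theta$, the output conditions therefore hold, and $G^->1$ at every exponential gate. Choose $U$ large, and extend the assignment by completeness of the gadgets. □

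### 4.4 From Programs to Blocks

*Proof of Theorem 1.* Take the program of Proposition 3. Add a register on $\mathbb R$ with the constraint $M(1)>M(0)$. Every measure that is not a point mass satisfies this constraint at every scale.

*Coordinates.* A token has a coordinate $0$, one coordinate for each hidden or visible variable, two auxiliary coordinates, and a group of one or two coordinates for each register. Let $z_0$ be coordinate $0$ of the query token, and let $z'$ be its hidden-variable coordinates.

*Heads.* One head has score vector zero, so it returns the mean token. Call the visible-variable coordinates of this mean $\tilde\eta$, and its auxiliary coordinates $\omega$ and $\epsilon$.

Suppose the program reads register $\nu$ at $\kappa(\zeta)=K\zeta+\kappa_0$. Add a head whose score vector is $Kz'+z_0\kappa_0$ on the group of $\nu$ and zero elsewhere. This vector is linear in $z$. On that group, the head returns $m_{\tilde\nu}(Kz'+z_0\kappa_0)$, where $\tilde\nu$ is the marginal of the input measure on the group.

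*Tests.* In each form of the program, replace $\eta$ by $\tilde\eta$, each reading by the corresponding head output, and the constant term $c$ by $c\omega$. We call the resulting functions of the head outputs *tests*. We also include $\omega$ as a test.

If $S$ is not polynomial, add two more coordinates and one head with score vector $(-z_0,1)$ on them and zero elsewhere. This entry $1$ is the only nonzero query bias. Let $\Delta\in\mathbb R^2$ be the output of this head minus the mean token, on the new coordinates. Add the tests $\Delta_1-\omega$ and $1-\Delta_2$.

*FFN.* If the tests are $\ell_1,\dots,\ell_q$, put

$$g=3\operatorname{ReLU}\Big(\operatorname{ReLU}(\epsilon)-\sum_{i=1}^q\operatorname{ReLU}(\epsilon-\ell_i)\Big).$$

The block is restricted, has the claimed dimensions, and satisfies (c).

*Proof of (b).* Suppose $g\ne0$. Then $\epsilon>0$ and $\epsilon-\ell_i<\epsilon$ for each $i$, so every test is positive. In particular, $\omega>0$. The added register gives $m_{\tilde\nu}(z_0)>m_{\tilde\nu}(0)$, so $z_0>0$ by Lemma 2. Set

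$$\tau=\omega z_0,\qquad\zeta=z'/z_0,\qquad\eta=\tilde\eta/\omega.$$

Fill each register $\nu$ with the image of $\tilde\nu$ under $x\mapsto x/\omega$. This is an empirical measure of $N$ points, and

$$m_{\tilde\nu}(z_0\kappa(\zeta))=\omega\,m_\nu(\tau\kappa(\zeta)). \tag{2}$$

Each test that came from a form thus equals $\omega$ times that form. We have obtained a solution of the program at scale $\tau$. If the biased head is present, Lemma 2 gives

$$\tau=z_0\omega<z_0\Delta_1\le\Delta_2<1.$$

Proposition 3(b) now applies in both cases.

*Proof of (a).* Take a solution of the program at scale $1/4$ and a large $\omega$. Choose a query token with $z_0=1/(4\omega)$ and $z'=z_0\zeta$. Let $\mu$ be the product of the following measures:

- each register, dilated by $\omega$, on its group;
- point masses at $\omega\eta$, $\omega$ and $\epsilon=1/2$ on the visible and auxiliary coordinates;
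- if the biased head is present, a measure on its two coordinates with $\Delta=(3\omega/2,\,1/2)$;
- point masses at zero on the remaining coordinates.

The third measure exists by Lemma 2, since $\langle(-z_0,1),\Delta\rangle=1/8>0$. By Eq. (2), every test is a fixed positive multiple of $\omega$, except for $1-\Delta_2=1/2$. For large $\omega$, all tests are at least $1/2$, so $F_S(\mu,z)=3/2$. Lemma 1 gives a sequence with $F_S(X)>1$. □

### 4.5 Length Lower Bounds

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

**Corollary 1 (Long sequences are necessary).** *For every $k\ge1$, there are restricted blocks $F_k$ and $F_k'$ with $O(k)$ token dimensions, heads and neurons, and size $O(k^3)$. Each exceeds $1$ on some input. Moreover:*

1. *$F_k$ vanishes on all real inputs of length at most $\operatorname{tow}(k)$;*
2. *$F_k'$ is homogeneous and vanishes on all real inputs of length at most $2^{2^{2^k}}$.*

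*Proof.* Apply Theorem 1 to the inequality $\xi>\exp(\cdots\exp(1)\cdots)$ with $k$ exponentials, and to the inequality $\xi>2^{2^k}$ written with $k$ squarings. □

Suppose the adversary knows every parameter of such a block except the output weight, which is either $3$ or $0$. Up to the stated length, the two oracles are identical. No function is uniformly within $1/2$ of both targets. Hence the bounds also apply to extraction with uniform error $1/2$.

## 5 Extraction with Query Biases

### 5.1 Certificates for Nonsingular Zeros

Theorem 1 encodes only strict inequalities, whereas Fact 2 concerns equations. We connect them through Newton's method, which Macintyre and Wilkie also use to certify nonsingular zeros [14].

**Lemma 5 (Strict certificates).** *From $f\in E_r^{\,r}$ and $j\ge1$, one can compute a strict system $S_j$ whose variables include points $x^{(1)},\dots,x^{(j)}\in\mathbb R^r$, such that:*

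*(a) $S_j$ is solvable if $f$ has at least $j$ nonsingular zeros;*

*(b) for every solution of $S_j$, there are distinct nonsingular zeros $\alpha^{(1)},\dots,\alpha^{(j)}$ with $\|\alpha^{(i)}-x^{(i)}\|<1$.*

*Proof.* Let $J$ be the Jacobian of $f$. A monomial of total degree at most $D$ in the coordinates of $x'$ and their exponentials has absolute value at most $e^{D\|x'\|}$. If $\|x'-x\|\le1$, then $\|x'\|\le2(1+\|x\|^2)$. Applying these bounds to the second derivatives of $f$, we can compute an integer $C$ such that

$$\|J(x')-J(x)\|\le\Theta(x)\|x'-x\|\quad\text{whenever }\|x'-x\|\le1,$$

where $\Theta(x)=\exp(C(1+\|x\|^2))$.

A *certificate* consists of $x\in\mathbb R^r$, $A\in\mathbb R^{r\times r}$ and $\rho\in\mathbb R$ with

$$0<\rho<1,\qquad\|I-AJ(x)\|<\tfrac14,\qquad\|A\|\,\Theta(x)\rho<\tfrac14,\qquad\|Af(x)\|<\tfrac\rho2.$$

Let $S_j$ ask for $j$ certificates with $\|x^{(i)}-x^{(i')}\|>\rho^{(i)}+\rho^{(i')}$ for $i\ne i'$. After squaring the norm inequalities and clearing denominators, this is a strict system.

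For (a), take $j$ distinct nonsingular zeros as the centers, $A=J(x)^{-1}$, and small radii.

For (b), fix a certificate and consider $T(x')=x'-Af(x')$ on the closed ball with center $x$ and radius $\rho$. Its derivative $I-AJ(x')$ has norm less than $1/2$, and $\|T(x)-x\|<\rho/2$. Thus $T$ is a contraction of the ball into itself and has a fixed point $\alpha$. Since $\|I-AJ(\alpha)\|<1$, both $A$ and $J(\alpha)$ are invertible. Hence $\alpha$ is a nonsingular zero. The $j$ balls are disjoint, so these zeros are distinct. □

### 5.2 Equivalence with Tarski's Problem

**Theorem 2 (Extraction and real exponentiation).** *Let $\mathcal B$ be either the class of all blocks or the class of restricted blocks. The following statements are equivalent.*

*(i) There is an exact attack on $\mathcal B$.*

*(ii) $L_{\mathcal B}$ has a computable upper bound.*

*(iii) The first-order theory of $\mathbb R_{\exp}$ is decidable.*

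*(iv) Functional equivalence of blocks in $\mathcal B$ is decidable.*

The steps (i)⇒(ii) and (iv)⇒(i) adapt enumeration arguments known for formal languages [8]. The main step is (ii)⇒(iii).

*Proof.* (i)⇒(ii). Run the attack with size bound $n$ on every block in $\mathcal B$ of size at most $n$, and answer its queries by numerical evaluation. Let $N$ be the greatest length queried. This number is computable from $n$. Suppose two of these blocks agree up to length $N$. The answers given for the first are then valid for the second, so the output of that run is equivalent to both. Hence $L_{\mathcal B}(n)\le N$.

(ii)⇒(iii). We first compute a bound on all nonsingular zeros of a given $f\in E_r^{\,r}$. Compute a bound $K\ge1$ on their number by Fact 1. For $j=1,\dots,K$, construct $F_{S_j}$ from Lemma 5 and Theorem 1. Setting its output weight to zero gives a restricted block that vanishes identically. By (ii), we can therefore compute an integer $N\ge1$ such that each $F_{S_j}\not\equiv0$ is nonzero on an input of length at most $N$.

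Suppose $f$ has exactly $j\ge1$ nonsingular zeros. The algorithm does not need to know $j$. The system $S_j$ is solvable, so $F_{S_j}\not\equiv0$. By Theorem 1(b), $S_j$ has a solution whose coordinates have absolute value less than $\log_2N$. By Lemma 5(b), its centers lie within distance $1$ of $j$ distinct nonsingular zeros, and these are all of them. Thus every nonsingular zero satisfies

$$\|\alpha\|_\infty<1+\log_2N. \tag{3}$$

Now let $f$ and $f_0$ be as in Fact 2. Apply this procedure to

$$\tilde f(x,w)=\big(f(x),\ wf_0(x)-1\big),$$

and let $B$ be an integer at least as large as the resulting bound (3). Let $\alpha$ be a nonsingular zero of $f$ with $f_0(\alpha)\ne0$. Then $(\alpha,1/f_0(\alpha))$ is a zero of $\tilde f$ with Jacobian determinant $f_0(\alpha)\det J(\alpha)\ne0$. Hence $|f_0(\alpha)|>1/B$, and Fact 2 gives (iii).

(iii)⇒(iv). Let $F$ be the difference of two blocks, with $H$ heads in total. By Lemma 1, $F\not\equiv0$ exactly when $F(\mu,z)\ne0$ for some weighted input. Fix $z$ and let $k_h$ be the score vectors. The output depends on $\mu$ only through the integral of

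$$x\mapsto\big(e^{\langle k_h,x\rangle},\ xe^{\langle k_h,x\rangle}\big)_{h\le H}\in\mathbb R^{H(d+1)}.$$

By Carathéodory's theorem, measures with at most $H(d+1)+1$ support points suffice. Quantifying over these points, their masses and $z$ expresses $F\not\equiv0$ as a sentence of $\mathbb R_{\exp}$.

(iv)⇒(i). List the blocks in $\mathcal B$ of token dimension $d$ and size at most $n$, and decide which pairs are inequivalent. For each such pair $F,F'$, search for a rational input $X$ and a rational $\delta>0$ with $|F(X)-F'(X)|>\delta$. They exist by continuity. Evaluating all candidates in parallel with increasing precision finds them.

Query $X$ with accuracy $\delta/8$, and evaluate $F(X)$ and $F'(X)$ to the same accuracy. Discard each of the two blocks whose computed value differs from the answer by more than $\delta/4$. The target is never discarded. At least one block of the pair is discarded, since otherwise $|F(X)-F'(X)|\le3\delta/4$. The survivors are thus pairwise equivalent and include the target. Output any of them. □

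### 5.3 Discussion

Statement (ii) does not depend on the adversary's model of computation. An attack in an exact-arithmetic model, with any computable guarantee on its sequence length, would also imply (ii). In the other direction, a proof that no exact attack exists would refute Schanuel's conjecture, by Fact 2.

## 6 Extraction without Query Biases

### 6.1 Eliminating the Exponential Function

Repeating a token $s$ times has the effect of adding $\ln s$ to its score, an identity also used for token merging [3]. In a homogeneous block, the adversary can moreover scale all score vectors at once. Together, these operations let softmax imitate the maximum of arbitrary affine functions. We combine this with Rockafellar's construction of a convex function with prescribed gradients [16].

Let $F$ be homogeneous. Heads with equal matrices have equal outputs, so we merge them and assume that the $W_h$ are distinct. Choose an integer $B_0\ge\max(4,H)$ with

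$$|g(y)-g(y')|\le B_0\max_h\|y_h-y_h'\|.$$

Multiplying bounds on the layer norms gives such a $B_0$ with polynomially many bits.

**Definition 7 (Witness)** *A witness for $F$ consists of $z,y_1,\dots,y_H\in\mathbb R^d$, real numbers $\phi_1,\dots,\phi_H$, and $B\ge B_0$. With $k_h=W_hz$ and $D_{hj}=\phi_j-\phi_h-\langle y_h,k_j-k_h\rangle$, they must satisfy*

$$\|z\|,\|k_h\|,\|y_h\|,|\phi_h|\le B,\qquad BD_{hj}\ge1\quad(h\ne j),\qquad B\,|g(y)|\ge1.$$

**Proposition 4 (Witnesses and inputs).** *If $F\not\equiv0$, then $F$ has a witness. Conversely, a witness yields a sequence $X$ of length at most $e^{B^9}$ with $F(X)\ne0$.*

*Proof.* Suppose $F(\mu,z)\ne0$. After a small perturbation of $z$, the $k_h$ are distinct. For $\varepsilon>0$, put

$$\phi_h=\Lambda_\mu(k_h)+\tfrac\varepsilon2\|k_h\|^2,\qquad y_h=m_\mu(k_h)+\varepsilon k_h.$$

Convexity of $\Lambda_\mu$ gives $D_{hj}\ge\frac\varepsilon2\|k_j-k_h\|^2>0$ for $h\ne j$. For small $\varepsilon$, we also have $g(y)\ne0$. Any sufficiently large $B$ completes the witness.

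Conversely, given a witness, put

$$T=B^3,\qquad C=(T+2)B^2,\qquad c_h=C+\phi_h-\langle y_h,k_h\rangle.$$

Then $0\le c_h\le(T+4)B^2$. Let $X$ consist of $s_h=\lceil e^{Tc_h}\rceil$ copies of $y_h$ for each $h$, followed by the query token $Tz$. Its length is at most $1+2He^{2B^8}\le e^{B^9}$.

Head $j$ has score vector $Tk_j$. Before normalization, it gives the copies of $y_h$ total weight

$$s_he^{T\langle y_h,k_j\rangle}=\gamma_h\,e^{T(C+\phi_j-D_{hj})},\qquad 1\le\gamma_h\le2,$$

where $D_{jj}=0$. It gives the query token weight at most $e^{T^2B^2}\le e^{T(C+\phi_j-1)}$.

Thus each of the $H$ groups of tokens other than the copies of $y_j$ has normalized weight at most $2e^{-T/B}$. Every token is within $2TB$ of $y_j$. The output of head $j$ therefore differs from $y_j$ by at most

$$4HTB\,e^{-T/B}\le4B^5e^{-B^2}<B^{-2},$$

where we used $B\ge4$. Hence $|F(X)-g(y)|<1/B\le|g(y)|$, so $F(X)\ne0$. □

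### 6.2 Matching Bounds

**Theorem 3 (Homogeneous blocks).** *Let $\mathcal B$ be either the class of all homogeneous blocks or the class of restricted homogeneous blocks. Functional equivalence in $\mathcal B$ is $\forall\mathbb R$-complete, and*

$$L_{\mathcal B}(n)=2^{2^{2^{n^{\Theta(1)}}}}.$$

*There is an exact attack on $\mathcal B$ whose queries have length at most $2^{2^{2^{n^{O(1)}}}}$.*

*Proof.* Apply Proposition 4 to the difference of two blocks of size at most $n$. Introduce a variable $a$ for each neuron. If its preactivation is $t$, impose $a\ge0$, $a\ge t$ and $a(a-t)\le0$, which say that $a=\operatorname{ReLU}(t)$. Square the norm and absolute-value conditions in Def. 7, and clear denominators. The existence of a witness becomes a system of weak polynomial inequalities of degree at most four and size $n^{O(1)}$.

Inequivalence therefore lies in $\exists\mathbb R$. It is $\exists\mathbb R$-hard by Fact 3 and Theorem 1, since a polynomial strict system $S$ is solvable exactly when $F_S\not\equiv0$.

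If a witness exists, Fact 4 gives one with $B\le2^{2^{n^{O(1)}}}$. Proposition 4 then gives the upper bound on $L_{\mathcal B}$. Corollary 1, with $k=\Theta(n^{1/3})$, gives the lower bound.

Finally, equivalence is decidable, so the attack in the proof of (iv)⇒(i) applies. By the upper bound and continuity, its search can be restricted to rational inputs of the stated length. □

### 6.3 One Hidden Layer

The preceding lower bounds use two hidden layers, whereas the FFN of [18] has one. Barrier I already rules out a polynomial worst-case attack in that setting. Networks with one hidden layer are known to hide narrow bumps through finely tuned weights [7]. The next example instead has small integer weights and a large output on its trigger.

**Theorem 4 (Three neurons).** *For $d\ge2$, there are $2^{d-1}$ homogeneous blocks with token dimension $d$, the same $2d$ attention matrices, one hidden layer of three neurons, and integer weights in $[-d,d]$, with the following properties. Each block exceeds $d$ on some input of length two with entries $\pm1$. On every input of every length, at most one block is nonzero.*

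*Consequently, any randomized adversary making $q$ exact queries extracts a uniformly chosen block with probability at most $(q+1)2^{1-d}$.*

*Proof.* For $i=1,\dots,d$, take heads $\pm i$ with matrices $\pm e_ie_1^\top$. Their score vectors are $\pm z_1e_i$. Let $Y$ be the matrix with rows $y_{+i}-y_{-i}$, and put $t=\operatorname{tr}Y$. For $\sigma\in\{\pm1\}^d$ with $\sigma_1=1$, define

$$a_\sigma=(d-1)t-\sigma^\top Y\sigma,\qquad F_\sigma=\operatorname{ReLU}(a_\sigma)+\operatorname{ReLU}(t)-\operatorname{ReLU}(a_\sigma+t).$$

Then $F_\sigma\ne0$ exactly when $a_\sigma t<0$. On $X=(-\sigma,\sigma)$ we have $Y=2\tanh(1)\,\sigma\sigma^\top$. Thus $a_\sigma=-t$ and $F_\sigma(X)=2d\tanh(1)>d$.

Now take any input with $z_1>0$. Lemma 2 for the heads $(+i,-i)$ gives $Y_{ii}\ge0$. Add its inequalities for $(+i,+j)$ and $(-i,-j)$, and likewise those for $(+i,-j)$ and $(-i,+j)$. This gives

$$|Y_{ij}+Y_{ji}|\le Y_{ii}+Y_{jj}.$$

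For two distinct keys $\sigma,\sigma'$, split the indices into the set $I_1$ where they agree and the set $I_2$ where they differ. Both sets are nonempty. Therefore

$$\sigma^\top Y\sigma+\sigma'^\top Y\sigma'=2\sum_{l=1}^2\sum_{i,j\in I_l}\sigma_i\sigma_jY_{ij}\le2\sum_{l=1}^2|I_l|\sum_{i\in I_l}Y_{ii}\le2(d-1)t.$$

So $a_\sigma+a_{\sigma'}\ge0$ and $t\ge0$, and the two blocks cannot both be nonzero. If $z_1<0$, apply the same argument to $-Y$. If $z_1=0$, then $Y=0$.

For the last claim, fix the adversary's coins and answer every query with zero. These answers are correct for all but at most $q$ keys. The resulting output is equivalent to at most one $F_\sigma$. □

## 7 Conclusions

Duplicate-token queries of length $2H+1$ extract multi-head attention with a linear readout. With a ReLU FFN of at least two hidden layers, duplicates still expose every difference between two blocks, but the worst-case number required is far larger. It is triply exponential without query biases. With one nonzero query-bias entry it is non-elementary, and it has a computable bound exactly when the real exponential field is decidable.

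Our hard blocks are highly structured, and the inputs that expose them may have very large entries. The results do not rule out efficient attacks on generic or trained models, or approximate extraction under a fixed input distribution. They show that an efficient attack on the combined architecture needs a restriction of some such kind.

**Future work.** It remains to determine how residual connections, layer normalization and bounded tokens change these bounds. It would also be interesting to know whether a quantitative form of Schanuel's conjecture gives a tower upper bound matching Corollary 1.

## References

1. Basu, S., Roy, M.-F.: Bounding the radii of balls meeting every connected component of semi-algebraic sets. J. Symbolic Comput. **45**(12), 1270–1279 (2010)
2. Bhattamishra, S., Shah, K., Hahn, M., Kanade, V.: Provably learning attention with queries. In: ICML (2026), arXiv:2601.16873
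3. Bolya, D., Fu, C.-Y., Dai, X., Zhang, P., Feichtenhofer, C., Hoffman, J.: Token merging: Your ViT but faster. In: ICLR (2023)
4. Canales-Martínez, I.A., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., Satpute, N., Shamir, A.: Polynomial time cryptanalytic extraction of neural network models. In: EUROCRYPT, pp. 3–33 (2024)
5. Canny, J.: Some algebraic and geometric computations in PSPACE. In: STOC (1988)
6. Carlini, N., Jagielski, M., Mironov, I.: Cryptanalytic extraction of neural network models. In: CRYPTO, pp. 189–218 (2020)
7. Chen, S., Klivans, A., Meka, R.: Efficiently learning one hidden layer ReLU networks from queries. In: NeurIPS (2021)
8. Chen, T., Ma, T., Li, Z.: Non-asymptotic length generalization. In: ICML (2025)
9. Hankala, T., Hannula, M., Kontinen, J., Virtema, J.: Complexity of neural network training and ETR: Extensions with effectively continuous functions. In: AAAI (2024)
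10. Isac, O., Zohar, Y., Barrett, C., Katz, G.: DNN verification, reachability, and the exponential function problem. In: CONCUR (2023)
11. Jagielski, M., Carlini, N., Berthelot, D., Kurakin, A., Papernot, N.: High accuracy and high fidelity extraction of neural networks. In: USENIX Security, pp. 1345–1362 (2020)
12. Khovanskii, A.G.: Fewnomials. Translations of Mathematical Monographs, vol. 88. AMS (1991)
13. Kim, S., Kim, I.: Provably learning multi-head attention with queries. arXiv:2608.03294 (2026)
14. Macintyre, A., Wilkie, A.J.: On the decidability of the real exponential field. In: Kreiseliana, pp. 441–467. A K Peters (1996)
15. Matoušek, J.: Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636 (2014)
16. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math. **17**(3), 497–510 (1966)
17. Schaefer, M., Štefankovič, D.: Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. **60**(2), 172–193 (2017)
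18. Wang, S., Lei, H., Wei, L., Liu, Q., Hu, K., Wang, M.: Cryptanalytic extraction of multi-head softmax attention models. Cryptology ePrint Archive, Paper 2026/1678 (2026)
19. Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., Lin, A.W.: Length generalization bounds for transformers. In: ICML (2026), arXiv:2603.02238
20. Zheng, J., Chen, Z., Dong, X.: Cryptanalytic extraction on a single full Transformer block with arbitrary precision. arXiv:2611.39341 (2026)
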